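\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ER}{\exists\R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{df}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Complexity of positive stabilization\\ by static output feedback on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
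We study the problem of deciding whether a linear positive system with rational coefficients has a static output feedback that makes it uniformly exponentially stable and keeps it positive. The time scale is unbounded above and the supremum of its graininess is a rational number, so both continuous and discrete time are covered. For one input the problem is a linear program. We prove that it is NP-complete for every fixed number $m\geq 2$ of inputs, and complete for the existential theory of the reals when $m$ is not fixed. If the directions of the rows of the input matrix come from a fixed finite set, the problem is polynomial when this set is linearly independent and NP-complete otherwise. The set of positively stabilizing gains can have the homotopy type of any finite simplicial complex.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Much of the appeal of positive systems comes from the fact that control problems for them often reduce to linear inequalities \cite{FR,Ra}. Bartosiewicz \cite{Ba} showed that on a time scale with bounded graininess the stability of a linear positive system can be read from the signs of the coefficients of its characteristic polynomial. He used this to express positive stabilizability of a single-input system by a rank condition and a finite set of linear inequalities for the gain, and he asked for a characterization in the case of several inputs.

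When the whole state is measured, the change of variables of Ait Rami and Tadeo \cite{AT} gives a linear criterion for any number of inputs, and it works on time scales as well. The difficulty with several inputs appears when only an output $y=Cx$ is measured. Ait Rami \cite{AR} reduced positive stabilization by a static output feedback $u=Ky$ to linear programming for systems with one input or one output. For the general case there are sufficient conditions, nonconvex reformulations and iterative methods \cite{AR,SL}. To our knowledge, neither an efficient criterion nor a proof of hardness has been available.

We settle this problem on every time scale that is unbounded above and whose graininess has a finite rational supremum. We believe the results to be new already for $\R$ and $\Z$. Positive stabilizability is NP-complete for each fixed number $m\geq2$ of inputs. Thus, unless $\mathrm{P}=\mathrm{NP}$, no linear criterion computable in polynomial time exists even for two inputs. We also locate the boundary. A linear criterion exists if the directions of the rows of the input matrix are linearly independent, and every fixed finite dependent set of directions gives an NP-complete problem (Theorem~\ref{tdich}). When $m$ is not fixed, the problem is $\ER$-complete, i.e. as hard as solving arbitrary systems of real polynomial equations (Theorem~\ref{ter}).

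Approximation behaves differently in the two cases. For fixed $m$ we give a fully polynomial approximation scheme for the closed-loop Perron root (Theorem~\ref{tapp}). In continuous time it needs a prescribed lower bound on the diagonal of the closed-loop matrix. For unrestricted $m$ it is NP-hard even to distinguish systems that can be positively stabilized with a fixed margin from systems all of whose positive closed loops are strongly unstable (Theorem~\ref{tgap}).

Without positivity, static output feedback was shown to be NP-hard under bounds on the gain in \cite{BT}, and recently without such bounds in \cite{Lo,ACNT,BS}. Liu \cite{Li} proved that it is $\ER$-complete. That is a different problem. It is hard already for one input \cite{Lo}, where ours is easy. Conversely, all systems used in our hardness theorems have an obvious stabilizing gain if positivity is dropped.

The closest result for Metzler matrices is that finding a Hurwitz Metzler matrix in a given polytope of matrices is NP-hard \cite{Vl,VJ}. Output feedback, however, does not produce arbitrary polytopes. Positivity imposes only constraints $b^TKc\geq -a$ with $b,c\geq0$, so it never bounds the gain from above. Our main tool, Theorem~\ref{temb}, overcomes this restriction. It shows that the sets of positively stabilizing gains reproduce, up to homotopy, every set defined in a rational polytope by one strict rational polynomial inequality.

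\section{Preliminaries}

We refer to \cite{BoP} for the calculus on time scales. Throughout, $\T$ is a fixed time scale with $\sup\T=+\infty$ whose graininess has a finite supremum $\bar\mu$. We put $\gamma:=1/\bar\mu\in(0,+\infty]$. The delta derivative $x^\Delta(t)$ equals $\dot x(t)$ for $\T=\R$ and $x(t+1)-x(t)$ for $\T=\Z$. The system $x^\Delta=Ax$ is \emph{uniformly exponentially stable} if there are $c,\alpha>0$ such that every solution satisfies $\|x(t)\|\leq ce^{-\alpha(t-t_0)}\|x(t_0)\|$ for all $t\geq t_0$ in $\T$.

Inequalities between vectors or matrices, including strict ones, hold entry by entry. The unit vectors are $e_i$. By $\one$ and $J$ we denote a vector and a matrix of ones, of the size required by the context. The largest modulus of an entry of $M$ is $|M|$. The spectral radius is $r(M)$, and the largest real part of an eigenvalue is $\eta(M)$. A square matrix is \emph{Metzler} if it has no negative entries off the diagonal.

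\begin{prop}[\cite{BeP}]\label{pPF}
If $0\leq M\leq M'$, then $\eta(M)=r(M)\leq r(M')$. For a Metzler matrix $M$ the following conditions are equivalent:\\
(i) $\eta(M)<0$,\\
(ii) $w^TM<0$ for some $w>0$,\\
(iii) $M$ is invertible and $-M^{-1}\geq0$.
\end{prop}

In statements about computation, all data are rational and written in binary, and \emph{size} means the number of bits. There we also assume that $\bar\mu$ is rational, although the hardness proofs do not use this. The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a finite set of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. The known facts (A1)--(A5) on polyhedra and polynomials that we use are stated in the Appendix.

\section{Positive control systems on time scales}

Consider the system
\begin{equation}\label{sys}
x^\Delta=Ax+Bu,\qquad y=Cx,
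\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $y(t)\in\R^p$. It is \emph{positive} if nonnegative initial states and controls always produce nonnegative states and outputs. Let $A_\T:=A+\gamma I$. For $\gamma=+\infty$, inequalities involving the diagonal entries of $A_\T$ are to be omitted.

\begin{prop}[see \cite{Ba,DKSW}]
System \eqref{sys} is positive if and only if $A_\T\geq0$, $B\geq0$ and $C\geq0$.
\end{prop}

\begin{theorem}[\cite{Ba,DKSW}]\label{tstab}
A positive system $x^\Delta=Ax$ is uniformly exponentially stable if and only if $\eta(A)<0$.
\end{theorem}

\begin{df}
Let \eqref{sys} be positive. A gain $K\in\R^{m\times p}$ is \emph{admissible} if the system $x^\Delta=(A+BKC)x$ is positive. It is \emph{positively stabilizing} if this system is also uniformly exponentially stable. The set of positively stabilizing gains is denoted by $\cK$, and \eqref{sys} is \emph{positively stabilizable} if $\cK\neq\emptyset$.
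\end{df}

For $C=I$ this is the notion studied in \cite{Ba}. No signs, bounds or zero pattern are prescribed for $K$. By the two results above,
\begin{equation}\label{eK}
\cK=\{K:\ A_\T+BKC\geq0,\ \eta(A+BKC)<0\}.
\end{equation}
Replacing $(A,B,C)$ by $(A^T,C^T,B^T)$ transposes the elements of $\cK$. So every statement below about inputs and rows of $B$ has a counterpart about outputs and columns of $C$.

The following standard Schur complement argument shows that our complexity results also cover dynamic controllers of arbitrary order, if the whole closed loop is required to be positive.

\begin{prop}\label{pdyn}
The positive system \eqref{sys} is positively stabilizable if and only if there is a controller $\xi^\Delta=A_c\xi+B_cy$, $u=C_c\xi+D_cy$, of some order $k\geq0$, such that the closed-loop system with state $(x,\xi)$ is positive and uniformly exponentially stable.
\end{prop}

\begin{proof}
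Necessity. Take $k=0$.

Sufficiency. We have $BC_c\geq0$ and $B_cC\geq0$, and there are $w,v>0$ with
\[ w^T(A+BD_cC)+v^TB_cC<0,\qquad w^TBC_c+v^TA_c<0. \]
The second inequality gives $-A_c^{-1}\geq0$ and $w^TBC_c(-A_c^{-1})\leq v^T$. Hence $K:=D_c-C_cA_c^{-1}B_c$ satisfies $BKC\geq BD_cC$ and $w^T(A+BKC)<0$. Thus $K\in\cK$.
\end{proof}

\section{Stabilization}

We first determine what can be done with linear inequalities.

\begin{prop}\label{pz}
A gain $K$ belongs to $\cK$ if and only if there are $z\in\R^m$ and $w\in\R^n$ such that
\begin{equation}\label{ez}
A_\T+BKC\geq0,\quad w\geq\one,\quad B^Tw=z,\quad w^TA+z^TKC\leq-\one^T.
\end{equation}
\end{prop}

\begin{proof}
Apply Proposition~\ref{pPF} to \eqref{eK} and multiply $w$ by a large number.
\end{proof}

For fixed $z$, conditions \eqref{ez} are linear in $(K,w)$. In one case $z$ can be eliminated. Choose one vector on each ray spanned by a nonzero row of $B$, and call the chosen vectors the \emph{row directions} of $B$. Let $T$ be the $d\times m$ matrix with these rows. Then $B=\hat BT$, where $\hat B\geq0$ has no zero column and at most one nonzero entry in each row. The next statement uses the substitution of \cite{AT,AR}.

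\begin{prop}\label{pLP}
Assume that the row directions of $B$ are linearly independent. The positive system \eqref{sys} is positively stabilizable if and only if the following linear inequalities for $w\in\R^n$ and $Y\in\R^{d\times p}$ are consistent:
\begin{equation}\label{eLP}
\begin{gathered}
w>0,\qquad w^TA+\one^TYC<0,\\
(\hat B^Tw)_k(A_\T)_{ij}+\hat b_{ik}(YC)_{kj}\geq0\quad\text{for all $i,j,k$ with }\hat b_{ik}>0.
\end{gathered}
\end{equation}
Moreover, $\cK$ is empty or contractible.
\end{prop}

\begin{proof}
The closed loop depends only on $X=TK$, which ranges over all of $\R^{d\times p}$. For $w>0$ we have $\hat B^Tw>0$, so the substitution $Y=\diag(\hat B^Tw)X$ is invertible. It turns \eqref{eLP} into $w>0$, $w^T(A+\hat BXC)<0$ and $A_\T+\hat BXC\geq0$. This proves the criterion.

The resulting map $(w,Y)\mapsto X$ from the convex set \eqref{eLP} onto $T\cK$ has a continuous right inverse, given by $w^T=-\one^T(A+\hat BXC)^{-1}$. So $T\cK$ is empty or contractible, and $\cK$ is homeomorphic to its product with a vector space.
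\end{proof}

Proposition~\ref{pLP} covers single-input systems. After transposition it also covers state feedback with any number of inputs. Without independence we have the following upper bounds.

\begin{prop}\label{pNP}
Positive stabilizability belongs to $\ER$. For every fixed $m$ it belongs to NP.
\end{prop}

\begin{proof}
The first claim follows from Proposition~\ref{pz}. For the second, split the free variables and add slack variables to write \eqref{ez} as $E(z)\xi=a(z)$, $\xi\geq0$, where $E$ and $a$ are affine in $z$. Suppose that this is solvable for some $z$, and take a solution with minimal support $I_2$. The corresponding columns of $E(z)$ are independent. So there is a set $I_1$ of rows such that the submatrix $E_{I_1I_2}(z)$ is square and invertible.

The certificate is the pair $(I_1,I_2)$. Given such a pair, define $\xi(z)$ by Cramer's rule on $I_2$ and by zero elsewhere. After clearing denominators, the conditions
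\[ \det E_{I_1I_2}(z)\neq0,\qquad \xi(z)\geq0,\qquad E(z)\xi(z)=a(z) \]
become polynomial conditions on $z\in\R^m$. Their degrees and sizes are polynomially bounded, and for fixed $m$ they can be computed in polynomial time by interpolation. Their consistency is decided in polynomial time by (A3), and it implies consistency of \eqref{ez}.
\end{proof}

If a small loss is allowed, polynomially many values of $z$ suffice. Rounding the coordinates of $z$ directly does not work, because $B$ may be badly conditioned. We round in a basis of maximal volume instead, a device known as a barycentric spanner \cite{AK}.

\begin{theorem}\label{tapp}
Fix $m$. There is an algorithm which takes a positive system with $m$ inputs and rational numbers $g\in(0,\gamma]$, $\theta>0$, $\varepsilon\in(0,1)$, runs in time polynomial in their size and in $1/\varepsilon$, and has the following property. Put $M(K):=A+BKC+gI$. If some $K^*$ satisfies $M(K^*)\geq0$ and $r(M(K^*))\leq\theta$, then the algorithm returns a rational $K$ with
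\[ M(K)\geq0,\qquad r(M(K))<(1+\varepsilon)\theta. \]
\end{theorem}

\begin{proof}
For a given $z$ consider the linear conditions on $(K,w)$
\begin{equation}\label{eapp}
\begin{gathered}
M(K)\geq0,\qquad w>0,\qquad B^Tw=z,\\
w^T(A+gI)+z^TKC<(1+\varepsilon)\theta w^T.
\end{gathered}
\end{equation}
By Proposition~\ref{pPF}, every solution gives a required gain. We construct a short list of vectors $z$ such that \eqref{eapp} is consistent for one of them.

The nonnegative matrices of the form $M(K)$ make up a rational polyhedron in $\R_+^{n\times n}$. Each of its elements is a convex combination of its vertices plus a nonnegative matrix. Since $r$ is monotone, we may assume that $M^*:=M(K^*)$ is a convex combination of vertices. By (A1), $\log(1+|M^*|)$ is then polynomially bounded.

Put $\delta:=\varepsilon/4$, $\theta':=(1+\delta)\theta$ and $w^T:=\one^T(I-M^*/\theta')^{-1}$. Then $w\geq\one$ and $w^TM^*<\theta'w^T$. All eigenvalues of $I-M^*/\theta'$ have modulus at least $\delta/2$. Hence Cramer's rule gives $|w|\leq2^L$, where $L$ is polynomially bounded and computable from the data.

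Let $b_1^T,\ldots,b_n^T$ be the rows of $B$ and let $d=\rank B$. Choose a set $I_0$ of $d$ indices for which the vectors $w_ib_i$, $i\in I_0$, span a parallelepiped of maximal $d$-dimensional volume. By Cramer's rule, each $w_jb_j$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore
\[ B^Tw=\sum_{i\in I_0}\zeta_ib_i,\qquad |\zeta_i|\leq nw_i. \]
For $i\in I_0$ let $k_i:=\lfloor\log_2w_i\rfloor$, $t_i:=\lceil\zeta_i/(\delta2^{k_i})\rceil$ and $w_i':=w_i+\delta2^{k_i}t_i-\zeta_i$. For other $i$ let $w_i':=w_i$. Then $w\leq w'\leq(1+\delta)w$, so
\[ w'^TM^*\leq(1+\delta)w^TM^*<(1+\delta)^2\theta w'^T\leq(1+\varepsilon)\theta w'^T. \]
Thus $(K^*,w')$ solves \eqref{eapp} for $z=\delta\sum_{i\in I_0}2^{k_i}t_ib_i$. Here $k_i$ and $t_i$ are integers with $0\leq k_i\leq L$ and $|t_i|\leq2n/\delta+1$. There are at most $\bigl(n(L+1)(4n/\delta+3)\bigr)^m$ vectors of this form. The algorithm tests \eqref{eapp} for each of them.
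\end{proof}

\begin{rem}
For $\theta=(1-\varepsilon)g$ the algorithm finds a positively stabilizing gain whenever some $K^*$ satisfies $M(K^*)\geq0$ and $\eta(A+BK^*C)\leq-\varepsilon g$. If $\bar\mu>0$, one can take $g=\gamma$, and then $M(K)\geq0$ is exactly admissibility. If $\bar\mu=0$, this inequality also requires the closed-loop diagonal entries to be at least $-g$.
\end{rem}

\section{Sets of stabilizing gains}

From now on $g$ is a fixed rational number with $0<g\leq\gamma$. All our systems come from the following construction.

\begin{prop}\label{preal}
Let $U\in\Q_+^{q\times m}$ have no zero row and $V\in\Q_+^{p\times q}$ no zero column. Let $D\in\Q^{q\times q}$ and $R\in\Q_+^{d\times d}$, where $d\leq q$. For $Y\in\R^{m\times p}$ put $W(Y):=D+UYV$, and let $W_0(Y)$ be its leading $d\times d$ block. One can compute in polynomial time a number $\kappa$ and a positive system with
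\[ B=\begin{pmatrix}U\\0\end{pmatrix},\qquad C=\begin{pmatrix}0&V\end{pmatrix} \]
such that $K=g(Y-\kappa J)$ is admissible if and only if $W(Y)\geq0$. In that case
\begin{equation}\label{eeta}
\eta(A+BKC)=g\bigl(r(RW_0(Y))^{1/2}-1\bigr).
\end{equation}
In particular, $\cK$ is affinely isomorphic to $\{Y: W(Y)\geq0,\ r(RW_0(Y))<1\}$.
\end{prop}

\begin{proof}
Since $UJV>0$, we can choose a rational $\kappa$ with $W(\kappa J)\geq0$. Let $\bar R:=\diag(R,0)\in\Q^{q\times q}$ and
\[ \Phi(Y):=\begin{pmatrix}0&W(Y)\\ \bar R&0\end{pmatrix},\qquad A:=g(\Phi(\kappa J)-I). \]
The system is positive because $g\leq\gamma$. We have $A+BKC=g(\Phi(Y)-I)$, which gives the condition for admissibility. Moreover, $\Phi^2=\diag(W\bar R,\bar RW)$, and $\bar RW$ is block triangular with diagonal blocks $RW_0$ and $0$. So $r(\Phi)^2=r(RW_0)$, and \eqref{eeta} follows from Proposition~\ref{pPF}.
\end{proof}

\begin{ex}
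Let $U$ have the rows $(1,0)$, $(0,1)$, $(1,1)$, and let $V=U^T$, $D=\diag(0,0,-4)$, $R=I_2$. We obtain a system with six states, two inputs and two outputs, for which $\cK$ is affinely isomorphic to
\[ \{Y\in\R_+^{2\times2}:\ \one^TY\one\geq4,\ r(Y)<1\}. \]
On this set $y_{11},y_{22}<1$ and $y_{12}y_{21}<1$, so $y_{12}+y_{21}>2$ and $y_{12}\neq y_{21}$. The set contains $4e_1e_2^T$ and $4e_2e_1^T$. Hence $\cK$ is disconnected.
\end{ex}

To state the general result, consider a polynomial on $\R^N$ written as
\begin{equation}\label{ef}
f=\sum_k f_{k1}f_{k2}\cdots f_{k\ell_k},
\end{equation}
where $\ell_k\geq1$ and the $f_{kj}$ are affine functions with rational coefficients. The \emph{width} of this expression is $1+\sum_k(\ell_k-1)$. A \emph{circuit} is a minimal linearly dependent set of vectors.

\begin{theorem}\label{temb}
Let $\{b_0,\ldots,b_d\}\subset\Q_+^m$ be a circuit with $d\geq2$. Let $P\subset\R^N$ be a nonempty polytope given by rational inequalities, and let $f$ be given by an expression \eqref{ef} of width at most $d$. From these data one can construct in polynomial time a positive system with $m$ inputs such that every nonzero row of $B$ is one of $b_0^T,\ldots,b_d^T$ and $\cK$ is homotopy equivalent to
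\[ P_f:=\{x\in P:\ f(x)<0\}. \]
Moreover, a rational point of either of these two sets yields a rational point of the other, of size polynomial in the size of the first point and of the data.
\end{theorem}

The idea is to place a copy of $P$ on a face of the polyhedron of admissible gains. We then arrange that projection onto this face never increases an entry of the matrix which decides stability.

\begin{proof}
Let $T$ be the matrix with rows $b_1^T,\ldots,b_d^T$. It has rank $d$, and $b_0^T=\beta^TT$ for a vector $\beta\in\Q^d$ with no zero component.

\emph{Step 1. The sign of $f$ as a spectral condition.} We use a simple case of Valiant's representation of polynomials by determinants \cite{Va}. On the vertices $1,\ldots,d$ draw one directed cycle of length $\ell_k$ for each $k$, so that all cycles pass through vertex $1$ and are otherwise disjoint. This is possible by the bound on the width. Let $\ell:=\max_k\ell_k$ and $0<\delta\leq1$. Give the arcs of the $k$th cycle the weights
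\[ \delta^{1+\ell-\ell_k}f_{k1}(x),\ \delta f_{k2}(x),\ \ldots,\ \delta f_{k\ell_k}(x). \]
Let $Z_\delta(x)$ be the weighted adjacency matrix, in which the weights of loops are added. It is affine in $x$. Separating the first row and column, write it as $\left(\begin{smallmatrix}z_0&z_1^T\\ z_2&Z'\end{smallmatrix}\right)$. The block $Z'$ is nilpotent. With $E:=e_1e_1^T$ we therefore get
\begin{equation}\label{edet}
\det(I-E-Z_\delta(x))=-z_0-\sum_{j\geq0}z_1^T(Z')^jz_2=-\delta^\ell f(x).
\end{equation}

Assume that $\delta$ is so small that $|Z_\delta(x)|\leq1/(3d)$ on $P$. By Gershgorin's theorem, $E+Z_\delta(x)$ has exactly one eigenvalue $\lambda_1$ with $|\lambda_1-1|\leq1/3$, and the others have modulus at most $1/3$. So $\lambda_1$ is real and equals the spectral radius, and \eqref{edet} has the sign of $1-\lambda_1$. Let $\Theta$ be the matrix with columns $\one,e_2-e_1,\ldots,e_d-e_1$. Then $\Theta E\Theta^{-1}=J/d$. Hence for $x\in P$
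\begin{equation}\label{esign}
r\bigl(J/d+\Theta Z_\delta(x)\Theta^{-1}\bigr)<1\iff f(x)<0.
\end{equation}

\emph{Step 2. A copy of $P$ described by constraints of rank one.} Let $S\in\Q^{d\times d}$ be an invertible matrix whose last $d-1$ columns span $\beta^\perp$. Put $\hat x^T:=(1,x^T)$ and $p:=d(N+1)+1$. Let $X(x)$ be the $d\times p$ matrix whose $i$th row is
\[ (s_{i1}\hat x^T,\ \ldots,\ s_{id}\hat x^T,\ *), \]
where the last entry makes the row sum zero. The map $x\mapsto X(x)$ is affine and injective. Let $\cF:=X(P)$.

We claim that a matrix $X$ belongs to $\cF$ if and only if
\begin{itemize}
\item[(a)] for each $i$, its $i$th row equals the $i$th row of $X(x^i)$ for some $x^i\in P$,
\item[(b)] the blocks number $2,\ldots,d$ of the row $\beta^TX$ vanish.
\end{itemize}
Indeed, under (a), condition (b) says that for each coordinate $j$ the vector $(\beta_i\hat x^i_j)_{i=1}^d$ is orthogonal to $\beta^\perp$, i.e. is a multiple of $\beta$. As all $\beta_i\neq0$, this means that $x^1=\cdots=x^d$.

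Since $S$ has no zero row, $x^i$ in (a) is a linear function of the $i$th row of $X$. So (a) is a list of linear equations and inequalities, each involving one row. Consequently $\cF$ is defined by $X\one=0$ and a list of inequalities
\begin{equation}\label{elist}
u_l^TXv_l\geq a_l,\qquad l=1,\ldots,L,\qquad u_l\in\{e_1,\ldots,e_d,\beta\}.
\end{equation}
Adding a multiple of $\one$ to $v_l$ has no effect when $X\one=0$, so we may assume that all $v_l>0$. We also include in \eqref{elist} the inequalities $e_i^TX\one\geq0$, $i=1,\ldots,d$.

Let $Q$ be the polyhedron defined by \eqref{elist} alone, and let $\sigma(X):=\one^TX\one$. Then $X\one\geq0$ on $Q$ and $\cF=\{X\in Q:\sigma(X)\leq0\}$. Let $\pi$ be the Euclidean projection onto $\cF$. By (A1) and (A2) we can compute $h\geq1$ such that
\begin{equation}\label{ehof}
|X|\leq h\ \text{ for }X\in\cF,\qquad |X-\pi(X)|\leq h\sigma(X)\ \text{ for }X\in Q.
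\end{equation}
The number $h$ does not depend on $\delta$.

\emph{Step 3. The system.} Put $R:=\frac12(I+J/d)$. This matrix is invertible, its row sums equal $1$, and its entries are at least $1/(2d)$. Define $H_j\in\Q^{(N+1)\times d}$ by requiring that $\hat x^TH_j$ be the $j$th row of $(RS)^{-1}\Theta Z_\delta(x)\Theta^{-1}$ for all $x$. Stack $H_1,\ldots,H_d$ and a zero row into a $p\times d$ matrix $H$. Then
\begin{equation}\label{eH}
RX(x)H=\Theta Z_\delta(x)\Theta^{-1}.
\end{equation}
Both $|H|$ and $\max_P|Z_\delta|$ are at most $\delta$ times a computable number of polynomial size. So we can fix a rational $\delta$ of polynomial size for which \eqref{esign} holds and
\begin{equation}\label{esmall}
|H|\leq\frac1{2dph}.
\end{equation}
In particular, the $p\times d$ matrix $G:=J+H$ is positive.

Let $U'$ have the rows $e_1^T,\ldots,e_d^T,u_1^T,\ldots,u_L^T$. Put $U:=U'T$ and $V:=(G,v_1,\ldots,v_L)$. Every row of $U$ is one of the $b_i^T$. Let $D$ be the square matrix of order $d+L$ with leading $d\times d$ block $J/d$, remaining diagonal entries $-a_1,\ldots,-a_L$, and all other entries equal to $dph\,|U'|\,|V|$. Apply Proposition~\ref{preal} to $U,V,D,R$.

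The matrix $W(Y)$ depends only on $X=TY$, which ranges over $\R^{d\times p}$. So $\cK$ is affinely isomorphic to $\cX\times\R^{(m-d)p}$, where
\[ \cX:=\{X\in Q':\ r(M(X))<1\}, \]
\[ Q':=\{X:\ D+U'XV\geq0\},\qquad M(X):=R(J/d+XG). \]
The set $Q'$ is convex and contained in $Q$, and $M\geq0$ on $Q'$.

We also have $\cF\subset Q'$. Indeed, for $X\in\cF$ the leading block of $D+U'XV$ is $J/d+XH$, and $|XH|\leq1/(2d)$ by \eqref{ehof} and \eqref{esmall}. The remaining diagonal entries are nonnegative by \eqref{elist}, and the other entries by the choice of $D$.

By \eqref{eH}, $M(X(x))=J/d+\Theta Z_\delta(x)\Theta^{-1}$. So \eqref{esign} gives
\begin{equation}\label{eface}
\cX\cap\cF=X(P_f).
\end{equation}

\emph{Step 4. Retraction onto the face.} Let $X\in\cX$. Since $\pi(X)\one=0$,
\[ M(X)-M(\pi(X))=R(X\one)\one^T+R(X-\pi(X))H. \]
Every entry of the first term is at least $\sigma(X)/(2d)$. By \eqref{ehof} and \eqref{esmall}, every entry of the second has modulus at most $\sigma(X)/(2d)$. Hence $M(\pi(X))\leq M(X)$.

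For $0\leq t\leq1$ the matrix $X_t:=(1-t)X+t\pi(X)$ lies in $Q'$ and satisfies $0\leq M(X_t)\leq M(X)$. By Proposition~\ref{pPF}, $X_t\in\cX$. Thus $\cX\cap\cF$ is a deformation retract of $\cX$, and \eqref{eface} shows that $\cK$ is homotopy equivalent to $P_f$.

Finally, $\pi(X)$ is the orthogonal projection of $X$ onto the affine hull of some face of $\cF$. So for rational $X$ it is rational and of polynomial size. The other maps relating $K$, $X$ and $x$ can be taken affine, with rational coefficients of polynomial size. This proves the last claim.
\end{proof}

\begin{corr}\label{cuniv}
For every finite simplicial complex there is a positive system on $\T$ whose set $\cK$ is homotopy equivalent to this complex.
\end{corr}

\begin{proof}
Realize the complex as a union of faces of the standard simplex $P\subset\R^N$. It is the zero set in $P$ of the nonnegative polynomial $\varphi(x)=\sum_F\prod_{i\in F}x_i$, where $F$ runs over the nonempty sets of vertices that are not faces of the complex. Triangulate $P$ as in (A5). Let $\varepsilon>0$ be rational and smaller than every positive value of $\varphi$ at a vertex of the triangulation. In the set $\{\varphi<\varepsilon\}$, shrink to zero the barycentric coordinates of the vertices where $\varphi>0$, and renormalize. This is a deformation retraction onto $\{\varphi=0\}$. Now apply Theorem~\ref{temb} to $f=\varphi-\varepsilon$ and the circuit $\{\one,e_1,\ldots,e_d\}\subset\Q^d_+$, with $d$ large enough.
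\end{proof}

\section{Complexity}

The assumption of Proposition~\ref{pLP} turns out to be sharp.

\begin{theorem}\label{tdich}
Fix a finite set $\cB\subset\Q_+^m$ of nonzero, pairwise nonproportional vectors. Consider the positive systems on $\T$ in which every row of $B$ is a multiple of an element of $\cB$. If $\cB$ is linearly independent, their positive stabilizability can be decided in polynomial time. If $\cB$ is linearly dependent, it is NP-complete.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{pLP}, and membership in NP from Proposition~\ref{pNP}. A dependent $\cB$ contains a circuit of at least three vectors. By Theorem~\ref{temb} it is enough to show that deciding whether $P_f\neq\emptyset$ is NP-hard for width two. This is a form of quadratic programming with one negative eigenvalue \cite{PV}. We give a reduction that follows an idea of Matsui \cite{Ma}.

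Take a formula in conjunctive normal form with variables $x_1,\ldots,x_N$ and three literals in each clause. Read the negation of $x_j$ as $1-x_j$. Let $P$ consist of the points with coordinates $x_j,y_{ij}\in[0,1]$, $i<j$, such that $y_{ij}\geq x_i+x_j-1$ and the literals of each clause add up to at least $1$. It contains the point with all $x_j=1/2$ and $y_{ij}=0$. Put $c_j:=3^{j-1}$ and
\[ \psi_1:=\sum_jc_jx_j,\qquad \psi_0:=\sum_jc_j^2x_j+2\sum_{i<j}c_ic_jy_{ij}. \]
The expression $f:=(\psi_0-2/9)-\psi_1^2$ has width two.

On $P$ the number $x_ix_j-y_{ij}$ is at most $x_ix_j$ and at most $(1-x_i)(1-x_j)$. Averaging these bounds with weights $1-x_j$ and $x_j$ gives $x_ix_j-y_{ij}\leq x_j(1-x_j)$. Since $c_j-2\sum_{i<j}c_i=1$, we get
\begin{align*}
\psi_0-\psi_1^2&=\sum_jc_j^2x_j(1-x_j)-2\sum_{i<j}c_ic_j(x_ix_j-y_{ij})\\
&\geq\sum_jc_jx_j(1-x_j).
\end{align*}
So on $P_f$ no $x_j$ lies in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$, hence greater than $2/3$. Rounding $x$ therefore gives a satisfying assignment. Conversely, a satisfying assignment $x$ with $y_{ij}=x_ix_j$ is a point of $P$ at which $f=-2/9$.
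\end{proof}

\begin{corr}\label{ctwo}
For every fixed $m\geq2$, positive stabilizability of positive systems on $\T$ with $m$ inputs is NP-complete. Moreover, there are two-input positive systems of size polynomial in $N$ for which $\cK$ has at least $2^N$ connected components.
\end{corr}

\begin{proof}
Use Proposition~\ref{pNP} and Theorem~\ref{tdich} with $\cB=\{e_1,e_2,e_1+e_2\}$. For the second claim take the formula with no clauses. Then rounding is a locally constant map of $P_f$ onto $\{0,1\}^N$.
\end{proof}

\begin{theorem}\label{ter}
If the number of inputs is not fixed, positive stabilizability of positive systems on $\T$ is $\ER$-complete.
\end{theorem}

\begin{proof}
Membership is given by Proposition~\ref{pNP}. It is $\ER$-complete to decide whether a set of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in the box $[1/2,2]^N$ \cite{AAM}. Let $\varphi$ be the sum of the squared differences of the two sides of these equations. By (A4) we can compute a polynomially bounded integer $\nu\geq1$ such that the minimum of $\varphi$ on the box is either $0$ or at least $2^{-2^\nu}$.

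We pass to a single strict inequality by repeated squaring, in the manner of \cite{SS}. Let $P:=[1/2,2]^N\times[0,1/4]^\nu$, $y_0:=1/4$ and
\begin{equation}\label{eer}
f(x,y):=\varphi(x)+4\sum_{k=1}^\nu(y_k-y_{k-1}^2)^2-y_\nu^2.
\end{equation}
If $\varphi(x)=0$, then $y_k=y_{k-1}^2$ gives a point of $P_f$.

Conversely, let $(x,y)\in P_f$ and $t:=y_\nu$. Then $t>0$, $\varphi(x)<t^2$, and $y_k<y_{k-1}^2+t/2$ for all $k$. If $y_k\geq t$, the last inequality implies $y_k<2y_{k-1}^2\leq y_{k-1}$, so that $y_{k-1}\geq t$ too. By downward induction, $2y_k<(2y_{k-1})^2$ for $k=\nu,\ldots,1$. Hence
\begin{equation}\label{etiny}
0<y_\nu<2^{-2^\nu}.
\end{equation}
It follows that $\varphi(x)<2^{-2^\nu}$, so $\varphi$ has a zero in the box.

Since $f$ has degree at most four, its expansion into monomials has polynomially bounded width. Take $d\geq2$ at least this width and apply Theorem~\ref{temb} with the circuit $\{\one,e_1,\ldots,e_d\}\subset\Q_+^d$.
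\end{proof}

\begin{corr}
There are $c>0$ and positively stabilizable systems $\Sigma_\nu$, of size polynomial in $\nu$, such that for large $\nu$ every rational positively stabilizing gain of $\Sigma_\nu$ has size at least $2^{c\nu}$.
\end{corr}

\begin{proof}
Take $\varphi=0$ in \eqref{eer}. By \eqref{etiny}, every rational point of $P_f$ has size at least $2^\nu$. Now use the last statement of Theorem~\ref{temb}.
\end{proof}

The systems above have very small stability margins. When $m$ is not fixed, the problem stays NP-hard for large margins and very simple matrices $B$ and $C$.

\begin{theorem}\label{tgap}
Fix an integer $\Gamma\geq1$. Consider the positive systems on $\T$ in which $A/g$ has integer entries in $[-1,4\Gamma^2]$, the entries of $B$ and $C$ are $0$ or $1$, and each row of $B$ and each column of $C$ contains at most two ones. It is NP-hard to distinguish between the following cases:\\
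(i) for some admissible $K$ all eigenvalues of $A+BKC$ are equal to $-g$,\\
(ii) $\eta(A+BKC)\geq(\Gamma-1)g$ for every admissible $K$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete betweenness problem \cite{Op}, which L\"ofberg \cite{Lo} used for output feedback without positivity. We are given triples $(a,b,c)$ of distinct elements of $\{1,\ldots,d\}$. The question is whether some linear order puts $b$ between $a$ and $c$ in every triple.

Each triple contributes two pairs $(u_l,v_l)$, namely $(e_a+e_c,e_b)$ and $(e_b,e_a+e_c)$. Let $U$ consist of $I_d$ followed by the rows $u_l^T$, and $V$ of $I_d$ followed by the columns $v_l$. Apply Proposition~\ref{preal} with $D=\diag(0_d,-2\Gamma^2I)$ and $R=I_d$, choosing $\kappa=\Gamma^2$. The resulting system has the stated form. Here $W_0(Y)=Y$, and $W(Y)\geq0$ means that $Y\geq0$ and
\begin{equation}\label{ebet}
y_{ab}+y_{cb}\geq2\Gamma^2,\qquad y_{ba}+y_{bc}\geq2\Gamma^2\quad\text{for every triple.}
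\end{equation}

Suppose that a required order exists. Put $y_{ij}=2\Gamma^2$ if $i$ precedes $j$, and $y_{ij}=0$ otherwise. Then \eqref{ebet} holds and $Y$ is nilpotent. So $\Phi(Y)$ is nilpotent, which gives (i).

Suppose that no such order exists, and let $Y\geq0$ satisfy \eqref{ebet}. Draw an arc from $i$ to $j$ whenever $y_{ij}\geq\Gamma^2$. If this graph had no cycle, a topological order would put one of $a,c$ before $b$ and one after $b$ in every triple, contrary to the assumption. So there is a cycle, and $r(Y)\geq\Gamma^2$. Now \eqref{eeta} gives (ii).
\end{proof}

For $\T=\Z$ and $g=1$, case (i) means that the closed-loop transition matrix can be made nonnegative and nilpotent. Case (ii) means that its spectral radius is at least $\Gamma$ whenever it is nonnegative. Thus, unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{tapp} has no analogue for unrestricted $m$, even with an arbitrary constant in place of $1+\varepsilon$. With at most one nonzero entry in each row of $B$, Proposition~\ref{pLP} would apply.

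\begin{rem}
All systems constructed in this section are stabilizable by static output feedback in the ordinary sense. In Theorem~\ref{tgap} take $Y=0$. In Theorem~\ref{temb} take $X=-J/(dp)$, so that $W_0=XH$ and $|RW_0|<1/d$. In both cases $r(\Phi)<1$, so the closed-loop spectrum lies in the open disc with center $-g$ and radius $g$. This implies uniform exponential stability on $\T$ \cite{DKS,DKSW}. The hardness therefore comes from requiring stability and positivity together.
\end{rem}

\section{Conclusion}

For static output feedback, a criterion of positive stabilizability by linear inequalities extends from one input to linearly independent row directions of $B$. Unless $\mathrm{P}=\mathrm{NP}$, no efficient criterion exists for any fixed dependent set of directions. With a fixed number $m\geq2$ of inputs the problem is NP-complete, but it can be approximated in the sense of Theorem~\ref{tapp}. With an unrestricted number it is $\ER$-complete and hard to approximate. This classification is the same on all the time scales considered. By Proposition~\ref{pdyn}, the decision problem does not change if dynamic controllers with a positive closed loop are allowed. Nonlinear and time-varying feedbacks, and controllers whose own states may change sign, are not covered by our results.

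\section*{Appendix}
\textbf{Polyhedra and polynomial inequalities}

\medskip\noindent
(A1) Consistency of a finite set of rational linear inequalities, strict or not, can be decided in polynomial time, and a rational solution can be found if one exists. The vertices of a rational polyhedron have size polynomial in the size of its description \cite{Sch}.

\medskip\noindent
(A2) Let $\cF=\{x:Ex\geq a\}$ be nonempty, with $E$ rational. There is a number $h$ such that the Euclidean distance from any $x$ to $\cF$ is at most $h\max\{0,\max_i(a-Ex)_i\}$ \cite{Ho}. One can take for $h$ a polynomial in the dimension times any bound on the entries of the inverses of nonsingular submatrices of $E$ \cite[Chapter~10]{Sch}. Hence a valid $h$ can be computed in polynomial time.

\medskip\noindent
(A3) For a fixed number of variables, consistency over $\R$ of a finite set of polynomial equations and inequalities with rational coefficients can be decided in time polynomial in their number, degrees and size \cite{Re}.

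\medskip\noindent
(A4) There is an absolute constant $c$ with the following property. Let $\varphi$ be a polynomial of degree at most four in $N$ variables with integer coefficients, and let $L\geq N$ bound its size. If $\varphi>0$ on $[1/2,2]^N$, then $\varphi\geq2^{-2^{cL}}$ there. This is a special case of the main theorem of \cite{JPT}.

\medskip\noindent
(A5) For a continuous semialgebraic function $\varphi$ on a compact semialgebraic set $P$ there is a homeomorphism from a finite simplicial complex onto $P$ under which $\varphi$ becomes affine on each simplex \cite[Chapter~4]{Co}.

\end{document}
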